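# On the Variation and the Strong Convergence of Subgradients Along Rays and Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much the gradient of a convex function can oscillate along almost every ray issuing from a given point. For a 1-Lipschitz function on $\mathbb R^n$, the mean number of oscillations larger than $\varepsilon$ is at most $640n/\varepsilon^2$, and this order is optimal for $n\ge2$ and $\varepsilon\le1/20$. For $n\ge 2$ and a nondecreasing gauge $\psi$, all convex functions have gradients of finite $\psi$-variation near the point, along almost every ray, if and only if $\int_0^1\psi(s)s^{-3}ds<\infty$. In every infinite-dimensional Banach space, norm convergence of subgradients can fail along all rays at once. Nevertheless, for a continuous convex function on any Banach space, every subgradient attaining the directional derivative is a norm limit of subgradients along a Lipschitz curve tangent to that direction. The curve can be taken of class $C^1$ whenever the function is Gâteaux differentiable off the given point.

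**Keywords** Convexity · Subdifferentials · Giannessi's problem · Jump inequalities · Strong convergence of subgradients

**Mathematics Subject Classification** Primary 49J52; Secondary 52A41 · 26A45 · 60G15

## 1 Introduction

Giannessi [1] asked whether the gradient of a convex function converges when a point is approached along a ray. He also asked what happens for curves and in infinite-dimensional spaces. Counterexamples in the plane were given in [2–4]. Zagrodny [5] showed that in $\mathbb R^n$ the limit exists for almost every direction, and he found special classes of functions on Banach spaces which have norm convergent sequences of subgradients along a ray. He also pointed out that theorems of Attouch's type [6] give little control over the points at which the convergent subgradients are taken. Theorems on differentiability at a dense set of points, such as the recent second-order result [7], do not help here, because the base point is prescribed.

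Two questions remain. *How regular is the convergence along almost every ray? What replaces it in a general Banach space?* We answer both.

The answer to the first question resembles martingale theory. In Theorem 3.1 we prove a dimension-free jump inequality for the gradients, at a Gaussian point, of any monotone family of equi-Lipschitz convex functions that is bounded at the origin. It is a counterpart of the inequalities of Lépingle [8] and Pisier and Xu [9]. In Theorem 3.2 we apply it to rays in $\mathbb R^n$, $n\ge2$, and show that the result is sharp in the dimension, in the size of the jumps, and in the gauge of the variation. In particular, the $r$-variation is finite along almost every ray for $r>2$, but it can be infinite along almost every ray for $r=2$. Even the gauge $s^2/\log\log(1/s)$, which suffices for Brownian motion [10], does not suffice here.

The closest earlier estimates that we know concern nested sets. Beier and Vöcking [11] bounded the expected number of Pareto optimal $0$–$1$ vectors for a random linear objective. Bubeck et al. [12] bounded the movement of the Steiner point, which is the *mean* of the gradient of the support function.

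The second question is treated in Sect. 4. Rays fail in every infinite-dimensional space (Proposition 4.1). Tangent curves work for every continuous convex function on every Banach space, and we identify all the limits (Theorem 4.1). Moreover, the derivative of a Gâteaux differentiable continuous convex function is norm continuous along a dense set of $C^1$ curves, even if the function is nowhere Fréchet differentiable. The closest work is topological. Veselý [13] proved that the domain of the subdifferential is pathwise connected, and that so is its range if the space has a Fréchet smooth norm. De Bernardi [14] obtained higher connectedness, also of the graph, under additional conditions. We control the velocity of the curve and the norm of the subgradients together, with no condition on the space.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$. For a continuous convex $f:X\to\mathbb R$, we denote by $\partial f$, $f'(x;w)$ and $\nabla f$ the subdifferential, the directional derivative and the Gâteaux derivative. The uniform probability on the Euclidean unit sphere is denoted by $\nu$. A map on an interval is *regulated* if it has one-sided norm limits everywhere. On a compact interval such a map has a relatively compact range.

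We use the following classical facts; see [15] for the first two.

- **Ekeland's principle.** If $F$ is continuous, convex and bounded below, and $a>0$, then there is $h$ with $F(h)\le F(0)$ such that $\partial F(h)$ contains an element of norm at most $a$.
- **Brøndsted–Rockafellar theorem.** If $a,b>0$ and $f(x)-\langle x^*,x\rangle\le\inf(f-x^*)+ab$, then there are $y$ and $y^*\in\partial f(y)$ with $\|y-x\|\le a$ and $\|y^*-x^*\|\le b$.
- **Aronszajn's theorem** [16, Chap. 6]. A Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for every Gaussian measure with full support.
- **Josefson–Nissenzweig theorem** [17, Chap. XII]. If $\dim X=\infty$, then $X^*$ contains a weak* null sequence of unit vectors.

Let $a=(a_t)$ be a family in a normed space, indexed by a linearly ordered set. We denote by $N_\varepsilon(a)$ the supremum of all $N$ for which there are indices $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $\|a_{t_i}-a_{s_i}\|>\varepsilon$ for every $i$. A *gauge* is a nondecreasing function $\psi:[0,\infty[\,\to[0,\infty[$ with $\psi(0)=0$. We put

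$$\operatorname{Var}_\psi(a):=\sup_{t_0<\dots<t_k}\sum_i\psi(\|a_{t_i}-a_{t_{i-1}}\|).$$

If the family has diameter at most $D$, then grouping the increments by size gives

$$\operatorname{Var}_\psi(a)\le\sum_{j\ge0}\psi(2^{-j}D)\,N_{2^{-j-1}D}(a).\tag{1}$$

The next lemma counts level crossings, in the manner of Banach's indicatrix and Doob's upcrossings.

**Lemma 2.1** *Let $g_0\le\dots\le g_q$ be continuous convex functions on $[0,1]$ with $g_q-g_0\le M$. Suppose that all their derivatives lie in an interval of length $\Lambda$. Then*

$$\int_0^1N_\varepsilon\big((g_k'(\theta))_k\big)\,d\theta\le 8\Lambda M/\varepsilon^2 .$$

*Proof* Put $\delta:=\varepsilon/2$ and

$$\varphi_k(p):=\max_{0\le\theta\le1}(p\theta-g_k(\theta)),\qquad c_{jk}:=\frac{\varphi_k((j+1)\delta)-\varphi_k(j\delta)}{\delta}.$$

For each $p$, the sequence $\varphi_k(p)$ is nonincreasing and drops by at most $M$ in total. Hence $\sum_k|c_{j,k+1}-c_{jk}|\le2M/\delta$.

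If $g_k'(\theta)\le j\delta$, then the maximum defining $\varphi_k(j\delta)$ is attained in $[\theta,1]$, so $c_{jk}\ge\theta$. Similarly, $g_k'(\theta)\ge(j+1)\delta$ implies $c_{jk}\le\theta$.

A jump larger than $\varepsilon$ between indices $s<t$ covers some interval $[j\delta,(j+1)\delta]$. Thus $\theta$ lies between $c_{jk}$ and $c_{j,k+1}$ for some $k$ with $s\le k<t$. Different jumps give different $k$, and at most $\Lambda/\delta$ values of $j$ occur. Integration in $\theta$ gives the bound $(\Lambda/\delta)(2M/\delta)$. □

## 3 Variation of Gradients Along Rays

Given $f$, $x$ and $w$, let $T_w$ be the set of $t>0$ for which $\nabla f(x+tw)$ exists. Giannessi's question concerns the behaviour, as $t\downarrow0$, of the path

$$\mathcal G_w:=(\nabla f(x+tw))_{t\in T_w}.$$

We begin with an upper estimate. Let $X$ be separable and let $G$ be a centered Gaussian vector in $X$ with full support. Put

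$$m:=(\mathbb E\|G\|^2)^{1/2},\qquad |x^*|_G:=(\mathbb E\langle x^*,G\rangle^2)^{1/2}.$$

For the standard Gaussian vector in $\mathbb R^n$, we have $m^2=n$ and $|\cdot|_G$ is the Euclidean norm.

**Theorem 3.1** *Let $(f_t)$ be a countable nondecreasing family of $L$-Lipschitz convex functions on $X$ with $\sup_tf_t(0)-\inf_tf_t(0)\le A$. If jumps are measured in $|\cdot|_G$, then*

$$\mathbb E\,N_\varepsilon\big((\nabla f_t(G))_t\big)\le640\,Lm(Lm+A)/\varepsilon^2.\tag{2}$$

*In particular, for every $L$-Lipschitz convex $f$ and every $x\in X$,*

$$\mathbb E\,N_\varepsilon(\mathcal G_G)\le640\,L^2m^2/\varepsilon^2.\tag{3}$$

*Proof* By monotone convergence we may assume that the family is finite. We use the rotation device of Maurey and Pisier [18]. Let $G'$ be an independent copy of $G$, and put

$$G_\theta:=G\cos\theta+G'\sin\theta,\qquad G'_\theta:=\frac{d}{d\theta}G_\theta,\qquad R:=L(\|G\|^2+\|G'\|^2)^{1/2}.$$

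We have

$$f_t(G_{\theta+h})+f_t(G_{\theta-h})\ge2f_t(G_\theta\cos h)\ge2f_t(G_\theta)-Rh^2 .$$

So the functions $g_t(\theta):=f_t(G_\theta)+R\theta^2/2$ are convex. Lemma 2.1 applies to them with $\Lambda=3R$ and $M=A+2R$.

For every $\theta$, the pair $(G_\theta,G'_\theta)$ has the law of $(G,G')$, and almost surely $g_t'(\theta)=\langle\nabla f_t(G_\theta),G'_\theta\rangle+R\theta$. Fubini's theorem yields

$$\mathbb E\,N_{\varepsilon/2}\big((\langle\nabla f_t(G),G'\rangle)_t\big)\le96\,\mathbb E[R(A+2R)]/\varepsilon^2 .$$

If $|x^*|_G>\varepsilon$, then $|\langle x^*,G'\rangle|>\varepsilon/2$ with probability at least $0.6$. Conditioning on $G$, we see that the left-hand side is at least $0.6\,\mathbb E N_\varepsilon((\nabla f_t(G))_t)$. Since $\mathbb ER^2=2L^2m^2$, we get (2).

For (3), take $f_t(w):=(f(x+tw)-f(x))/t$ with rational $t>0$, so that $A=0$. Almost surely $T_G$ contains all positive rationals. The path $\mathcal G_G$ is bounded and weak* continuous on $T_G$, hence $|\cdot|_G$-continuous by dominated convergence. Therefore rational times suffice to compute $N_\varepsilon(\mathcal G_G)$. □

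*Remark 3.1* Inequality (2) contains Sudakov's minoration. Let $K$ be a finite set spanning $\mathbb R^n$, with mutual distances larger than $\varepsilon$. List $K$ in random order and apply (2) to the support functions of the initial segments, with standard $G$ and $\|x\|:=\max_{p\in K}|\langle p,x\rangle|$. The $k$-th point is a new maximizer with probability $1/k$. Hence $\varepsilon^2\sum_{k=2}^{|K|}1/k\le640\,\mathbb E\max_{p\in K}\langle p,G\rangle^2$.

We turn to lower estimates. The first lemma converts nested sets into a single convex function.

**Lemma 3.1** *Let $K_1\supset K_2\supset\cdots$ be nonempty compact subsets of the unit ball of $\mathbb R^n$, with support functions $\sigma_k$, and let $\eta_k>0$. There are a 1-Lipschitz convex $f$ and numbers $t_k\downarrow0$ with the following property. For every $k$ and every unit $w$ outside a set of $\nu$-measure at most $\eta_k$, all elements of $\partial f(t_kw)$ are at distance less than $\eta_k$ from $\nabla\sigma_k(w)$.*

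*Proof* Under uniform convergence of convex functions, subgradients converge at each point of differentiability of the limit. So there is $\alpha_k\in\,]0,1]$ such that, for $w$ outside a set of measure at most $\eta_k$, every convex $g$ with $|g-\sigma_k|\le\alpha_k$ on $2\mathbb B$ has all its subgradients at $w$ at distance less than $\eta_k$ from $\nabla\sigma_k(w)$.

Put $t_1:=1$, $t_{k+1}:=\alpha_kt_k/4$ and $f:=\sup_j(\sigma_j-\alpha_jt_j)$. For $j<k$ we have $\alpha_jt_j/t_k\ge4$ and $\sigma_j\le\sigma_k+4$ on $2\mathbb B$. For $j\ge k$ we have $\sigma_j\le\sigma_k$. Thus $\sigma_k-\alpha_k\le f(t_k\,\cdot)/t_k\le\sigma_k$ on $2\mathbb B$. □

For almost every $w$ the set $T_w$ is dense in $]0,\infty[$. By upper semicontinuity of $\partial f$, the same approximation then holds for the gradients at times of $T_w$ close to $t_k$.

The main task is to make oscillations of all sizes occur at disjoint times, for almost every direction. We do this by repeatedly inserting fast oscillations, as in convex integration. Fix a gauge $\psi$.

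A *passage* is a pair $(I,V)$, where $I$ is a nondegenerate compact interval and $V$ is a positive affine function on $I$ with $|V'|=1$. Its *area* is $\int_IV$. We topologize passages by the endpoints of $I$ and the coefficients of $V$.

For a bounded lower semicontinuous $F$ on $I$, let $p_F(\theta)$ be the minimizer of $F(p)-\theta p$. It is unique for all but countably many $\theta$. The *value* $U(I,V)$ is the supremum of all $g\ge0$ with the following property: for every $\delta>0$ there are lower semicontinuous functions $0=F_0\le F_1\le\dots\le F_q=V$ on $I$ such that

$$\operatorname{Var}_\psi\big((p_{F_k}(\theta))_k\big)\ge g$$

for all $\theta$ between $0$ and $V'$ outside a set of measure less than $\delta$.

Adding one affine function to all $F_k$, or multiplying them by a positive constant, only changes $\theta$ affinely. So the definition also applies to raising an affine function $A$ to an affine function $B>A$ with a different slope. The relevant passage is then $(I,(B-A)/|B'-A'|)$, and $\theta$ runs between $A'$ and $B'$.

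A *motion* of $(I,V)$ is a continuous function $H:I\times\mathbb R\to\mathbb R$ with the following properties.

- $H(p,\tau)$ is nondecreasing in $\tau$, and $H(p,\tau)-\tau V(p)$ is 1-periodic in $\tau$.
- $I$ is divided into consecutive nondegenerate intervals $J_1(\tau),\dots,J_r(\tau)$, depending continuously on $\tau$, and $H(p,\tau)=a_i(\tau)+s_i(\tau)p$ on $J_i(\tau)$.
- $s_1<\dots<s_r$, the $a_i$ are piecewise $C^1$, and the $s_i$ are piecewise affine with nonzero derivatives.

A *crossing* of $\theta$ is a pair $(i,\tau)$ with $s_i(\tau)=\theta$. Each $\theta$ has finitely many crossings, and their times are within a fixed distance of $\theta V'$. For almost every $\theta$, we can associate with each crossing the pair

$$\Big(J_i(\tau),\ \frac{a_i'(\tau)+s_i'(\tau)p}{|s_i'(\tau)|}\Big).\tag{4}$$

**Lemma 3.2** *Let $0\le\Gamma<\infty$, and let $\mathcal O$ be an open set of passages on which the value is at least $\Gamma$ times the area. Let $H$ be a motion of $(I,V)$. Suppose that, for almost every $\theta$, the pairs (4) belong to $\mathcal O$ and their areas sum to $\int_IV$. Then $U(I,V)\ge\Gamma\int_IV$.*

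*Suppose also that, for every $\theta$, the minimizer $p_{H(\cdot,\tau)}(\theta)$ changes by more than $1$ strictly between two consecutive crossing times. Then $U(I,V)\ge\Gamma\int_IV+\psi(1)$.*

*Proof* Choose $\tau_0$ with $|H-\tau V|\le\tau_0\min V$, and take a large $N$. We raise $0$ to $NV$, and divide by $N$ at the end. The first step is from $0$ to $H(\cdot,\tau_0)$, and the last is from $H(\cdot,N-\tau_0)$ to $NV$. The $\theta$ between $0$ and $NV'$ which have a crossing outside $]\tau_0,N-\tau_0[$ form a set of measure bounded independently of $N$. After division by $N$ this measure is as small as we wish, so we discard these $\theta$.

Take a small $\kappa>0$ and a grid $(\tau_k)$ in $[\tau_0,N-\tau_0]$ of mesh $h$, with $h$ small enough depending on $\kappa$. Write $H_k:=H(\cdot,\tau_k)$ and $d_{ik}:=|s_i(\tau_{k+1})-s_i(\tau_k)|$. Let $J_{ik}$ be the closed interval $J_i(\tau_k)$ shortened by $\kappa$ at both ends. Both $H_k$ and $H_{k+1}$ are affine on $J_{ik}$.

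To pass from $H_k$ to $H_{k+1}$, first raise the function to $H_{k+1}$ outside $\bigcup_iJ_{ik}$. Then treat the intervals $J_{ik}$ one at a time, as follows. Put $B:=H_{k+1}-3\kappa d_{ik}$. If raising $H_k$ to $B$ on $J_{ik}$ corresponds to a passage in $\mathcal O$, insert a sequence whose variation is at least $\Gamma$ times the area of that passage, less $\kappa$. In every case finish by raising the function to $H_{k+1}$ on $J_{ik}$. All functions obtained are lower semicontinuous. There are finitely many insertions, so their exceptional sets can be given total measure less than $\kappa$.

Let $\theta$ lie between $s_i(\tau_k)$ and $s_i(\tau_{k+1})$. We claim that, during the insertion on $J_{ik}$, the minimizer over $I$ is the minimizer over $J_{ik}$. Indeed, $H_{k+1}-\theta p$ attains its minimum on $J_i(\tau_{k+1})$. This interval lies within $2\kappa$ of $J_{ik}$, and the slope on it is at most $d_{ik}$ in modulus. Hence

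$$\min_I(H_{k+1}-\theta p)\ge\min_{J_{ik}}(H_{k+1}-\theta p)-2\kappa d_{ik}>\min_{J_{ik}}(B-\theta p),$$

which excludes the points already raised. On $J_{i'k}$ with $i'\ne i$, the function $H_k-\theta p$ exceeds the last minimum by at least $c\kappa-O(h)$, where $c>0$ depends only on the gaps between the slopes. This excludes the remaining points and proves the claim.

Now let $\kappa\to0$ and $h\to0$. For almost every $\theta$, the passages at its crossings converge to the pairs (4). So they eventually lie in $\mathcal O$, and their total area tends to $\int_IV$. The insertions occupy disjoint periods, so their variations add up. Since convergence almost everywhere implies convergence in measure, the first assertion follows.

Under the additional assumption, two grid times between consecutive crossings eventually give one more increment larger than $1$. Its period is disjoint from those already counted. □

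**Lemma 3.3** *If $\int_0^1\psi(s)s^{-3}ds=\infty$, then every passage has infinite value.*

*Proof* Let $\Gamma(\varepsilon)$ be the infimum of the ratio of value to area over the passages with $|I|>\varepsilon$ and $\min V>\varepsilon$. It suffices to prove that

$$\Gamma(16\varepsilon)\ge\Gamma(\varepsilon)+\frac{\psi(\varepsilon)}{450\,\varepsilon^2},\tag{5}$$

because $\sum_j16^{2j}\psi(16^{-j}\varepsilon)=\infty$ for every $\varepsilon>0$. By rescaling $p$, $V$ and the argument of $\psi$, we may take $\varepsilon=1$. Fix a finite $\Gamma\in[0,\Gamma(1)]$ and put $\Gamma_1:=\Gamma+\psi(1)/450$. We apply Lemma 3.2 three times. Below, $p_0$ is the midpoint of $I$.

*Step 1.* Suppose that $4<|I|<9$, $\min V>11$ and $\int_IV<450$. Put

$$H:=\tau V+\Psi,\qquad\Psi(p,\tau):=|p-p_0-\sin2\pi\tau|-\frac{\sin^22\pi\tau}{|I|}.$$

Then $|\partial_\tau\Psi|<10$, and $\int_I\Psi\,dp$ does not depend on $\tau$. There are two affine pieces. Both are longer than $1$, and their slopes are $\tau V'\pm1$.

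Each $\theta$ has exactly two crossings, one for each piece, at times differing by $2$. By periodicity, the pairs (4) are the restrictions of a single function $V+\partial_\tau\Psi(\cdot,\tau)>1$ to the two pieces. So their areas sum to $\int_IV$. Between the crossings the minimizer is $p_0+\sin2\pi\tau$, which changes by $2$. Hence

$$U(I,V)\ge\Gamma\int_IV+\psi(1)\ge\Gamma_1\int_IV.$$

*Step 2.* Suppose that $4<|I|<9$ and $\min V>16$. Choose an odd $\ell$ with $16<V(p_0)/\ell\le48$. On $[0,1]$, let $\omega$ start at $0$ and traverse $[0,1]$ back and forth, $\ell$ times in all, with speed $\ell$. Extend it by $\omega(\tau+1)=\omega(\tau)+1$, and put

$$H(p,\tau):=\tau V(p_0)+\omega(\tau)V'\,(p-p_0).$$

Each nonintegral $\theta$ has $\ell$ crossings, with pairs $(I,V(p_0)/\ell\pm(p-p_0))$. These belong to the open class of Step 1, and their areas sum to $\int_IV$. Thus $U(I,V)\ge\Gamma_1\int_IV$.

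*Step 3.* Suppose that $|I|>16$ and $\min V>16$. Divide $I$ into intervals $J_i$ with lengths in $]4,9[$. Put $H:=\tau V+Q$, where $Q$ is a convex function whose maximal intervals of affinity are the $J_i$. Each $\theta$ has one crossing for each $i$, and the pair $(J_i,V)$ belongs to the class of Step 2. So $U(I,V)\ge\Gamma_1\int_IV$, which proves (5). □

**Theorem 3.2** *Let $n\ge2$ and let $\psi$ be a gauge.*

(i) *For every $L$-Lipschitz convex $f:\mathbb R^n\to\mathbb R$, every $x$ and every $\varepsilon>0$,*
$$\int N_\varepsilon(\mathcal G_w)\,d\nu(w)\le640\,nL^2/\varepsilon^2 .$$
*For each $\varepsilon\le1/20$ there is a 1-Lipschitz convex $f$ for which this integral, with $x=0$, is at least $n/(1000\varepsilon^2)$.*

(ii) *If $\int_0^1\psi(s)s^{-3}ds<\infty$, then for every convex $f:\mathbb R^n\to\mathbb R$, every $x$ and almost every unit $w$, the path $\mathcal G_w$ has finite $\psi$-variation on $T_w\cap\,]0,1]$.*

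(iii) *If $\int_0^1\psi(s)s^{-3}ds=\infty$, then there is a 1-Lipschitz convex $f$ such that, for $x=0$ and almost every unit $w$, the path $\mathcal G_w$ has infinite $\psi$-variation on $T_w\cap\,]0,\delta]$ for every $\delta>0$.*

*Proof* (i) The number $N_\varepsilon(\mathcal G_w)$ depends only on the direction of $w$, so the upper bound is (3).

For the lower bound, let $\Sigma$ be a maximal subset of the sphere with mutual angles at least $4\varepsilon$. For a unit $w$, let $\Sigma_w$ consist of the points of $\Sigma$ within angle $20\varepsilon$ of $w$. The caps of angle $4\varepsilon$ about these points cover the cap of angle $16\varepsilon$ about $w$. The measure of a cap of angle $\alpha$ is proportional to $\int_0^\alpha\sin^{n-2}t\,dt$, and $\sin4t\ge2\sin t$ on $[0,\pi/8]$. Hence $|\Sigma_w|\ge2^n$.

Consider the layers $r_j\Sigma$, where $r_j:=(1-201\varepsilon^2)^j\ge1/2$ for $0\le j\le1/(402\varepsilon^2)$. List their points from the innermost layer outwards, in random order within each layer. Follow the maximizer of $\langle\cdot,w\rangle$ over the initial segments of this list.

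Since $\cos20\varepsilon>1-201\varepsilon^2$, the points of $r_j\Sigma_w$ beat all earlier layers. They also beat the rest of their own layer. So, for almost every $w$, the expected number of changes of the maximizer inside $r_j\Sigma_w$ is at least $\sum_{k=2}^{2^n}1/k\ge n/2$. Each change has size at least $4\varepsilon/\pi>\varepsilon$. Thus, for some order, the $\nu$-mean number of these changes is at least $n/(804\varepsilon^2)$. It remains to apply Lemma 3.1, with small $\eta_k$, to the initial segments taken in reverse order, the last one being repeated indefinitely.

(ii) On $x+2\mathbb B$, the function $f$ agrees with a Lipschitz convex function. By (i) and (1), the variation is bounded by an integrable function of $w$.

(iii) It is enough to treat $n=2$, since the other variables can be ignored. Replacing $\psi$ by its left-continuous version, we may assume that $\psi$ is lower semicontinuous. Take $I=[0,1]$ and $V(p)=1+p$. For lower semicontinuous $F$ with $0\le F\le V$, put

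$$E(F):=\{(p,a):p\in I,\ F(p)\le a\le3\}.$$

These compact sets decrease as $F$ increases, and $E(V)$ has nonempty interior. The point of $E(F)$ which maximizes $\langle\cdot,(\theta,-1)\rangle$ has first coordinate $p_F(\theta)$. The directions $(\theta,-1)$ with $0\le\theta\le1$ fill an arc of angle $\pi/4$.

Choose similarities $S_i$, with ratio $\lambda_i$ and rotation angle $i\pi/4$, such that $S_1E(0)\subset\mathbb B$ and $S_{i+1}E(0)\subset S_iE(V)$. Apply Lemma 3.3 to the gauge $\psi(\lambda_i\,\cdot)$. We obtain a finite decreasing sequence of sets from $S_iE(0)$ to $S_iE(V)$. Their maximizers have $\psi$-variation greater than $1$ for all directions in the $i$-th rotated arc, outside a set of measure $2^{-i}$.

Concatenate these sequences and apply Lemma 3.1. Since $\psi$ is lower semicontinuous, we can take the $\eta_k$ so small that the $i$-th block of times gives variation greater than $1$ for $\mathcal G_w$, for all $w$ in that arc outside a set of measure $2^{1-i}$. Every direction lies in infinitely many of the arcs. The Borel–Cantelli lemma completes the proof. □

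## 4 Strong Convergence of Subgradients Along Curves

In infinite dimensions, the norm $|\cdot|_G$ in (3) cannot be replaced by the dual norm. In fact, there may be no good ray at all.

**Proposition 4.1** *On every infinite-dimensional Banach space there is a Lipschitz convex $f$ such that, for all $w\neq0$ and $\delta>0$, no selection of $t\mapsto\partial f(tw)$ on $]0,\delta]$ has a relatively norm compact range or a norm limit at $0$.*

*Proof* Let $(e_n^*)$ be a weak* null sequence of unit vectors. Put

$$g_n(x):=|\langle e_n^*,x\rangle-4^{-n}|+\frac{\|x\|}{2n}-2\cdot4^{-n},\qquad f:=\sup_{n\ge1}g_n .$$

The $g_n$ are equi-Lipschitz and tend to $0$ pointwise. Moreover, $f(0)=0$ and $f(x)>0$ for $x\ne0$. Hence $f$ is a finite maximum near each $x\neq0$. Since $g_n(0)<0$ and $g_n(tw)\le t(|\langle e_n^*,w\rangle|+\|w\|/(2n))$, we have $f'(0;w)=0$ for all $w$. So $\partial f(0)=\{0\}$.

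For $t>0$, the function $g_n(tw)$ is the maximum of two affine functions of $t$, with intercepts $-4^{-n}$ and $-3\cdot4^{-n}$. All these intercepts are distinct. Thus, for all but countably many $t$, the function $f$ coincides near $tw$ with $\pm e_n^*+\|\cdot\|/(2n)$ plus a constant, for some $n$. At such points all subgradients have norm at least $1/2$. But every norm cluster point of subgradients as $t\downarrow0$ belongs to $\partial f(0)=\{0\}$. □

From now on, $X$ is an arbitrary Banach space and $f:X\to\mathbb R$ is continuous and convex. The next lemma shows that slight steering keeps the subgradients under control. Its potential $\Phi$ was suggested by the function $\frac12\|x\|^2+\frac12\|x^*\|^2+\langle x^*,x\rangle$ of monotone operator theory [19].

**Lemma 4.1** *Let $y^*\in\partial f(y)$, $\|e\|=1$, $0<\lambda\le1/32$ and $\delta>0$. Put*

$$\eta(t):=\frac{f(y+te)-f(y)}t-\langle y^*,e\rangle .$$

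*Let $x_0=y+t_0(e+z_0)$, where $t_0>0$ and $\|z_0\|\le2\lambda$, and let $x_0^*\in\partial f(x_0)$. Then there are $x_k=y+t_k(e+z_k)$ and $x_k^*\in\partial f(x_k)$ such that $0<t_k\to0$, $\|z_k\|\le2\lambda$,*

$$0\le t_k-t_{k+1}\le\delta,\qquad\|x_{k+1}^*-x_k^*\|\le\delta,\qquad x_k-x_{k+1}\in(t_k-t_{k+1})(e+6\lambda\mathbb B),$$

*and*

$$\lambda\|x_k^*-y^*\|\le2\|x_0^*-y^*\|+9\eta(t_0)+4\delta,\qquad\limsup_k\lambda\|x_k^*-y^*\|\le3\eta(0+)+2\delta.\tag{6}$$

*Proof* We may assume that $y=0$, $y^*=0$ and $f(0)=0$, so that $f\ge0$. Put $\beta:=\delta/8$. Fix $\tau>0$ with $\tau\le\beta/8$ and $4\tau t_0/\beta\le\delta$.

We describe one step, starting from $x=t(e+z)$ and $x^*\in\partial f(x)$. Put

$$S:=\{b\in\mathbb B:\langle x^*,b\rangle\ge\|x^*\|-9\tau\},\qquad D:=e+2z+\lambda S,$$

$$A(h):=\inf\{\|h+\Delta d\|-\lambda\Delta/2:\ \Delta\ge0,\ d\in D\}.$$

The set $D$ is convex and lies in $e+5\lambda\mathbb B$, so $A$ is sublinear and 1-Lipschitz. Since $A(-d)\le-\lambda/2$ for $d\in D$, every subgradient of $A$ is at least $\lambda/2$ on $D$.

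Apply Ekeland's principle, with $a=\lambda\tau/8$, to the function

$$h\mapsto f(x+h)-f(x)-\langle x^*,h\rangle+\tau A(h)+\frac{\beta}{2t}\|h\|^2 .$$

The resulting $h$ satisfies $\beta\|h\|\le2\tau t$, and either $h=0$ or $A(h)<0$. Therefore

$$h=-\Delta(e+2z+\lambda b+\lambda b'/2)\quad\text{with }\Delta\ge0,\ b\in S,\ b'\in\mathbb B .$$

Here $\Delta/2\le\|h\|\le2\Delta$, so $\Delta\le\min(t/2,\delta)$. Put $t':=t-\Delta$ and $s:=\Delta/t'\le1$. Then $x+h=t'(e+z')$, where

$$z':=(1-s)z-s\lambda(b+b'/2)\in2\lambda\mathbb B.$$

By the sum rule, there is $h^*$ with $x^*+h^*\in\partial f(x+h)$ and

$$\|h^*\|\le4\tau,\qquad\sup_{d\in D}\langle h^*,d\rangle\le-\lambda\tau/4+4\beta s .\tag{7}$$

This defines the next point and the next subgradient.

Consider $\Phi:=\langle x^*,e+2z\rangle+\lambda\|x^*\|$, and let $\Phi'$ be its next value. Since $2\|h^*\|<9\tau$, the norm of $x^*+h^*$ equals its supremum on $S$. Hence

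$$\Phi'-\Phi\le\sup_{d\in D}\langle h^*,d\rangle+2\langle x^*+h^*,z'-z\rangle .$$

Write $u:=\langle x^*,z\rangle$. Using (7), the formula for $z'$, and $4\beta+46\lambda\tau\le\delta$, we obtain

$$\Phi'-\Phi\le-\lambda\tau/4-s\,(2u+\lambda\|x^*\|-\delta).\tag{8}$$

The subgradient inequality at $x$, tested at $0$, $te$ and $2te$, gives

$$\langle x^*,e\rangle+u\ge0,\qquad u\ge-\eta(t),\qquad\langle x^*,e\rangle\le u+2\eta(2t).$$

Consequently,

$$\Phi\ge\lambda\|x^*\|-\eta(t),\qquad2u+\lambda\|x^*\|\ge\max\{-2\eta(t),\ \tfrac23(\Phi-2\eta(2t))\}.\tag{9}$$

Now iterate the step. If $\sum s_k$ were finite, then (8) and (9) would give $\Phi_k\to-\infty$, contrary to $\Phi_k\ge-\eta(t_0)$. So $\sum s_k=\infty$. Since $t_k/t_{k+1}=1+s_k$, it follows that $t_k\to0$.

The steps with $t_k>t_0/2$ satisfy $\sum s_k\le4$. Throughout these steps, (8) and (9) keep $\Phi$ at most $2\|x_0^*\|+8\eta(t_0)+4\delta$. For the later steps they give

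$$\Phi_{k+1}\le(1-\tfrac23s_k)\Phi_k+\tfrac23s_k\,(2\eta(2t_k)+2\delta).$$

Thus the same bound persists, and $\limsup\Phi_k\le2\eta(0+)+2\delta$. The first inequality in (9) now gives (6). □

An *edge* is a pair of affine maps $P:[a,b]\to X$ and $P^*:[a,b]\to X^*$ such that $P^*(t)\in\partial f(P(t))$ for $t=a,b$. A *polygon* is a succession of edges along which $P$ is continuous. The map $P^*$ may jump at the nodes, where we take $P'$ and $P^*$ to be left-continuous. A polygon is *$\delta$-fine* if, on every edge, the duration and the oscillation of $P^*$ are at most $\delta$.

**Lemma 4.2** *There is an absolute constant $C$ with the following property. Let $(P,P^*)$ be an edge on which $P^*$ has oscillation at most $\rho$, where $\rho>0$. Let $0<\varepsilon\le1/5$ and $\delta>0$. Then there is a finite $\delta$-fine polygon $(Q,Q^*)$ on the same interval such that $Q=P$ at both ends and*

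$$\|Q'-P'\|\le\varepsilon\|P'\|,\qquad\|Q^*-P^*\|\le C\rho/\varepsilon^2 .$$

*Proof* Let the edge run from $(x_0,x_0^*)$ to $(y,y^*)$. If $x_0=y$, we simply subdivide it, since $\partial f(y)$ is convex. Otherwise put $t_0:=\|x_0-y\|$, $e:=(x_0-y)/t_0$ and $\lambda:=\varepsilon/13$. In the notation of Lemma 4.1,

$$\eta(0+)\le\eta(t_0)\le\langle x_0^*-y^*,e\rangle\le\rho.$$

Apply the Brøndsted–Rockafellar theorem to $f'(y;\cdot)$ at $(e,y^*)$, and normalize the vector obtained. This gives a unit vector $\tilde e$ and $\tilde y^*\in\partial f(y)$ with

$$\|\tilde e-e\|\le\lambda,\qquad\|\tilde y^*-y^*\|\le2\rho/\lambda,\qquad\langle\tilde y^*,\tilde e\rangle=f'(y;\tilde e).$$

So the function $\tilde\eta$ associated with $(\tilde e,\tilde y^*)$ satisfies $\tilde\eta(0+)=0$.

We use Lemma 4.1 twice, with a tolerance that is small compared with $\rho$ and $\lambda\delta$. First use $(e,y^*,\lambda)$, and stop when $\tilde\eta(t_k)\le\rho$. Up to this point, $\|x_k^*-y^*\|\le15\rho/\lambda$. Continue from there with $(\tilde e,\tilde y^*,2\lambda)$. By (6), the subgradients stay within a constant multiple of $\rho/\lambda^2$ from $y^*$, and eventually $\|x_k^*-\tilde y^*\|\le\delta$. When $t_k$ is small enough, finish with a single step to $(y,\tilde y^*)$.

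Place $x_k$ at the time $b-(b-a)t_k/t_0$, and regard steps of zero duration as jumps of $Q^*$. All velocities are within $13\lambda\|P'\|$ of $P'$. For a small enough tolerance, all durations are at most $\delta$. □

We call a curve *admissible* if it is the indefinite integral of a regulated map on a compact interval. Such a curve is Lipschitz, has one-sided derivatives everywhere, and has at most countably many corners.

**Theorem 4.1** *Let $f$ be a continuous convex function on a Banach space $X$.*

(i) *Let $x\in X$, $w\ne0$ and $x^*\in X^*$. The following conditions are equivalent.*

- (a) *$x^*\in\partial f(x)$ and $\langle x^*,w\rangle=f'(x;w)$.*
- (b) *There are an admissible curve $\gamma:[0,T]\to X$ with $\gamma(0)=x$ and $\gamma'(0+)=w$, and a regulated selection $\gamma^*(t)\in\partial f(\gamma(t))$, such that $\|\gamma^*(t)-x^*\|\to0$ as $t\downarrow0$.*

*If $f$ is Gâteaux differentiable on $X\setminus\{x\}$, then in (b) one can take $\gamma$ of class $C^1$ and $\gamma^*$ norm continuous.*

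(ii) *Every $C^1$ curve $[0,1]\to X$ is a limit, in the Lipschitz norm, of admissible curves along which $\partial f$ has a regulated selection. If $f$ is Gâteaux differentiable on $X$, then the curves $\gamma$ for which $\nabla f\circ\gamma$ is norm continuous are dense in $C^1([0,1],X)$.*

*Proof* Condition (b) implies (a), because $\partial f$ is monotone and has a closed graph. The other assertions follow from one construction.

*The initial polygon.* Assume (a). The function

$$\omega(t):=t+\frac{f(x+tw)-f(x)}t-\langle x^*,w\rangle$$

is positive and nondecreasing, and $\omega(0+)=0$. Start from a small $t_0=T$, and put $t_{n+1}:=t_n(1-\omega(t_n)^{1/4})$. Then $t_n\downarrow0$. The Brøndsted–Rockafellar theorem gives $x_n^*\in\partial f(x_n)$ with

$$\|x_n-x-t_nw\|\le t_n\omega(t_n)^{1/2},\qquad\|x_n^*-x^*\|\le\omega(t_n)^{1/2}.$$

These points define a polygon $(P_0,P_0^*)$ whose nodes accumulate only at $0$. On its $n$-th edge, $\|P_0'-w\|\le2\omega(t_n)^{1/4}$. Thus

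$$P_0(0+)=x,\qquad P_0'(0+)=w,\qquad P_0^*(0+)=x^*.\tag{10}$$

For (ii), take instead a finite polygon of small mesh inscribed in the given curve, with arbitrary subgradients at its nodes. In both cases the jumps of $P_0'$ can be made uniformly as small as we wish.

*Refinement.* Fix a small $\varepsilon>0$ and put $\delta_k:=(2^{-k}\varepsilon)^3$. Given $(P_k,P_k^*)$, choose a positive bound $\rho_i$ for the oscillation of $P_k^*$ on its $i$-th edge. We take $\rho_i\le\delta_k$ if $k\ge1$, and $\rho_i\to0$ if there are infinitely many edges. Apply Lemma 4.2 to each edge, with $\min(\varepsilon,\rho_i^{1/3})$ in place of $\varepsilon$, to get a $(\delta_{k+1}/2)$-fine polygon $(P_{k+1},P_{k+1}^*)$. Then

$$\|P_{k+1}'-P_k'\|\le2^{-k}\varepsilon\|P_k'\|\quad(k\ge0),\qquad\|P_{k+1}^*-P_k^*\|\le C2^{-k}\varepsilon\quad(k\ge1).$$

In case (i), the changes at each stage tend to $0$ as $t\downarrow0$, so (10) is preserved.

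Hence $P_k$, $P_k'$ and $P_k^*$ converge uniformly. The limits give an admissible curve $\gamma$ and a regulated map $\gamma^*$. Each point $(P_k(t),P_k^*(t))$ is within $O(\delta_k)$ of the closed graph of $\partial f$, so $\gamma^*(t)\in\partial f(\gamma(t))$. The total change of velocity is $O(\varepsilon)$, and (10) passes to the limit. This proves the assertions for general $f$.

*Removal of corners.* Under the differentiability assumption, we follow each refinement by one more operation. Consider an interior node at time $a$, with position $q$ and adjacent velocities $v_-$ and $v_+$. Both subgradients attached to it equal $\nabla f(q)$. Let $\zeta$ be the quadratic curve on $[-1,1]$ with $\zeta(\pm1)=\pm v_\pm$ and $\zeta'(\pm1)=v_\pm$. Replace the node by the points $q+r\zeta(j/N)$ at the times $a+rj/N$, where $|j|\le N$.

For fixed $N$, the function $f-\nabla f(q)$ exceeds its minimum at these points by $o(r)$ as $r\downarrow0$. By the Brøndsted–Rockafellar theorem, we can move them by $o(r)$ to points with subgradients $\nabla f(q)+o(1)$. The new velocities are within $o(1)$ of the segment $[v_-,v_+]$, and their jumps are at most $\|v_+-v_-\|/N+o(1)$.

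At each node choose $N$ large and then $r$ small. The new polygon is then $\delta_{k+1}$-fine, its velocity jumps are at most $\delta_{k+1}$, and all the $o(1)$ errors are at most $\delta_{k+1}$. In case (i) we also make these errors tend to $0$ with $a$, which preserves (10).

This operation changes the velocity by at most the largest jump of $P_k'$ plus $O(2^{-k}\varepsilon)$. These amounts are summable, and their sum is as small as we wish. In case (i) we can therefore keep all velocities within $\|w\|/2$ of $w$. Then no node at a positive time equals $x$, so the operation is always available.

The uniform limit of the velocities now has no jumps, so $\gamma$ is of class $C^1$. The one-sided limits of $\gamma^*$ at $t$ belong to $\partial f(\gamma(t))$. Hence $\gamma^*$ is norm continuous wherever $f$ is Gâteaux differentiable at $\gamma(t)$. In case (i) we finish by putting $\gamma^*(0):=x^*$. □

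*Remark 4.1* Without differentiability, corners in (i) can be unavoidable, even in the plane. Let $\varphi$ be convex, with $\varphi(0)=\varphi'(0)=0$ and with kinks accumulating at $0$ from the right. Take $f(a,b):=\max\{b,2\varphi(a)-b\}$, $x=0$, $w=(1,0)$ and $x^*=0$. Then (a) holds, but subgradients of norm less than $1$ occur only on the graph of $\varphi$.

## 5 Conclusions

1. Gradients of a monotone family of equi-Lipschitz convex functions, bounded at the origin, satisfy a Gaussian jump inequality with an absolute constant; see Theorem 3.1.
2. In $\mathbb R^n$, $n\ge2$, the largest mean number of $\varepsilon$-oscillations along a ray has order $n/\varepsilon^2$, for 1-Lipschitz convex functions and $\varepsilon\le1/20$. The condition $\int_0^1\psi(s)s^{-3}ds<\infty$ is necessary and sufficient for all convex functions to have gradients of finite $\psi$-variation near the base point along almost every ray; see Theorem 3.2.
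3. In every infinite-dimensional Banach space all rays may fail; see Proposition 4.1. For continuous convex functions, the norm limits of subgradients along tangent admissible curves are exactly the subgradients attaining the directional derivative. If the function is Gâteaux differentiable off the base point, then $C^1$ curves suffice; see Theorem 4.1.
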